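\documentclass{article}

\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A short proof of the Gaussian limit theorem for multivariate log-rank statistics in Markov multi-state models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Danzer, Faldum, Simon, Hero and Schmidt proposed a sequential test for several time-to-event endpoints in a Markov multi-state model. Their main theorem says that the underlying vector of log-rank statistics is, at each calendar date, asymptotically equivalent to a martingale, that this martingale has a Gaussian functional limit, and that its covariance can be estimated consistently. The setting is one of independent and identically distributed patients, equal transition intensities in both arms, independent entry and censoring, and bounded convergent weights. The limiting weights and at-risk proportions must not depend on calendar time.\\
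We give a short proof of the whole theorem. One sum-of-squares identity within a risk set bounds both the approximation error and the error of the covariance estimator. The classical central limit theorem and Doob's inequality do the rest. No martingale central limit theorem, uniform law of large numbers or two-parameter filtration is needed.
\end{abstract}

\textbf{Keywords:} group sequential design, independent increments, log-rank test, multi-state model

\section{Introduction}
Sequential survival trials rely on the asymptotically independent increments of the log-rank statistic in calendar time (see \cite{KT} for a review). The difficulty in proving this property is that patients are compared at equal times since entry, while their data arrive in calendar time. For a single endpoint, Tsiatis \cite{T81,T82} approximated the statistic by a sum of independent terms and applied the central limit theorem at finitely many dates. Sellke and Siegmund \cite{SS} approximated it by a martingale in calendar time. Other proofs use Rebolledo's martingale central limit theorem \cite{Slud,JT} or empirical process theory \cite{BGY}. Decompositions into independent terms also underlie recent work on several endpoints \cite{SBRP}.

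Danzer et al.\ \cite{D} obtained independent increments jointly for several endpoints in a Markov model, by comparing only patients who occupy the same state. Their main result is Theorem~2 of \cite{D}, which their Theorem~1 and Corollaries~2 and~3 transfer to the test statistics. Their proof assumes uniform convergence of the at-risk proportions and cuts off the ends of the time axis, where risk sets are small. It treats first entries into a set of states by optional stopping, and it passes between the time scales through two-parameter families of $\sigma$-algebras. Rebolledo's theorem is applied three times: to the remainder, to the leading term and to the covariance estimator. The last two applications also call on uniform laws of large numbers.

We prove the same theorem without these steps, under the hypotheses of \cite{D} or weaker ones (Sections~\ref{sec:framework} and~\ref{sec:process}). In a risk set of size $Y$, the proportion of treated patients has variance at most $1/(4Y)$, and events occur at a rate proportional to $Y$. The size cancels, so small risk sets need no separate treatment. A sum-of-squares identity extends this observation to random weights. The resulting inequality applies to all versions of the statistic at once, and it also controls the covariance estimator.

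Several ingredients are classical. The approximating sum is that of \cite{T81,T82,D}, and its martingale property in calendar time goes back to \cite{SS}. As far as we recall, so does the idea of bounding the remainder in mean square by conditioning on the risk set. That finite-dimensional convergence of uniformly integrable martingales can force tightness is due to Loynes \cite{Loynes} and Aldous \cite{Aldous}; we prove the easy case that we need. Our contribution is to derive the complete multi-state theorem from the one inequality.

Section~\ref{sec:example} shows the idea in the illness-death model. Sections~\ref{sec:framework} and~\ref{sec:process} set up the general case, Section~\ref{sec:design} turns to the stagewise tests, and a discussion follows. The formal statements and all proofs are in the Appendix, where Part~A.1 contains the entire proof of the main theorem.

\section{Main example: PFS \& OS}\label{sec:example}
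Let the states be $0$ (initial), $1$ (progression) and $2$ (death). Write $U^{jk}(t)$ for the unweighted log-rank statistic of the transition $j\to k$ at calendar time $t$, divided by $\sqrt n$. The statistics of \cite{D} for progression-free survival (PFS) and overall survival (OS) are
\[
U^{\mathrm{PFS}}=U^{01}+U^{02}\qquad\text{and}\qquad U^{\mathrm{OS}}=U^{02}+U^{12}.
\]
Suppose that both arms have the intensities $\lambda^{jk}$, and that treatment is assigned with probability $p$, independently of entry and dropout. Then $U^{jk}$ does not change when its counting processes are compensated. After compensating, replace the proportion of treated patients in each risk set by $p$. This gives a normalised sum $u^{jk}$ of independent terms, and the proof of Theorem~\ref{thm:approx} shows that
\[
\E\big(U^{jk}(t)-u^{jk}(t)\big)^2=\frac{p(1-p)}{n}\int_0^t\Prob[Y^j(t,s)>0]\,\lambda^{jk}(s)\,ds .
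\]
Here $Y^j(t,s)$ is the number of patients known at date $t$ to be in state $j$ just before trial time $s$. The risk set for $1\to2$ starts empty, and every risk set empties as $s$ approaches $t$. Neither fact causes any difficulty in this formula.

\section{General framework}\label{sec:framework}
Fix a calendar horizon $\tau<\infty$. Patient $i$ has an entry date $R_i\ge0$, a treatment indicator $Z_i\in\{0,1\}$, a dropout time $\tilde C_i$ and a c\`adl\`ag path $X_i$ in $\{0,\dots,l\}$ with $X_i(0)=0$. The tuples $(R_i,Z_i,\tilde C_i,X_i)$, $i\le n$, are independent and identically distributed (i.i.d.). Calendar time is denoted by $t\in[0,\tau]$, and time since entry by $s$.

We work under the null hypothesis of equal intensities, with independent entry and censoring. That is, given $(R_i,Z_i,\tilde C_i)$, the process $X_i$ is Markov, and the intensity $\lambda^w(s)$ of each transition $w=(j,k)$, $j\ne k$, does not depend on $(R_i,Z_i,\tilde C_i)$. We assume
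\[
L\coloneqq\sum_w\int_0^\tau\lambda^w(s)\,ds<\infty .
\]

Let $N_i^w$ count the jumps of $X_i$ from $j$ to $k$, and put
\[
A_i^w(ds)\coloneqq\ind_{\{X_i(s-)=j\}}\lambda^w(s)\,ds,\qquad M_i^w\coloneqq N_i^w-A_i^w .
\]
For a family of processes $G=(G_i^w(s))_{i,w}$ we abbreviate the pathwise integrals
\[
N_i[G]\coloneqq\sum_w\int_{(0,\tau]}G_i^w\,dN_i^w,\qquad N[G]\coloneqq\sum_{i=1}^nN_i[G],
\]
and likewise for $A$ and $M$. Families are multiplied entry by entry. Note that $A_i[1]\le L$.

The word \emph{predictable} always refers to the trial-time filtration
\[
\mathcal G(s)\coloneqq\sigma\big(R_i,Z_i,\tilde C_i,X_i(v)\colon v\le s,\ i\le n\big).
\]
For this filtration the $M_i^w$ are orthogonal square integrable martingales with predictable variations $A_i^w$. Hence bounded predictable families $G,G'$ satisfy
\begin{equation}\label{eq:iso}
\E\,M[G]=0\qquad\text{and}\qquad \E\big(M[G]\,M[G']\big)=\E\,A[GG'],
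\end{equation}
and the same holds for each single patient \cite[Chapter~II]{ABGK}. These two moment formulas are all that the main theorem requires from counting process theory.

In calendar time, let $\mathcal F_i(t)$ be generated by $R_i$, $Z_i$, $\tilde C_i$ and the path $X_i$ stopped at $(t-R_i)_+$. The $\sigma$-algebra $\mathcal F(t)$ generated by $\mathcal F_1(t),\dots,\mathcal F_n(t)$ contains all data available at date $t$.

\section{The multivariate process and its asymptotics}\label{sec:process}
Each component $c\in\{1,\dots,d\}$ of the statistic is specified by a set $W_c$ of transitions and a set $D_c$ of states. Let $T_{ic}$ be the first time at which $X_i$ is in $D_c$, with $\inf\emptyset=\infty$. The at-risk indicator for $w=(j,k)\in W_c$ is
\[
Y_{ic}^w(t,s)\coloneqq\ind_{\{X_i(s-)=j,\ s\le\tilde C_i\wedge T_{ic}\}}\cdot\ind_{\{R_i+s\le t\}},
\]
and $Y_{ic}^w\coloneqq0$ for $w\notin W_c$. This covers the three kinds of statistics in \cite{D}:
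\begin{itemize}
\item for the first entry into a set $E$ (their $U^E$), let $W_c$ consist of the transitions from outside $E$ into $E$, and let $D_c=E$;
\item for all entries into $E$ (their $U^E_{\mathrm{all}}$), take the same $W_c$ and $D_c=\emptyset$;
\item for a single transition $w$, take $W_c=\{w\}$ and $D_c=\emptyset$.
\end{itemize}
Omitting the arguments $(t,s)$, the observed and the theoretical proportion of treated patients at risk are
\[
\bar Z_c^w\coloneqq\frac{\sum_iZ_iY_{ic}^w}{\sum_iY_{ic}^w}\qquad\text{and}\qquad\mu_c^w\coloneqq\Prob[Z_1=1\mid Y_{1c}^w=1].
\]
Throughout, $0/0\coloneqq0$. Where $\Prob[Y_{1c}^w=1]=0$, any measurable choice of $\mu_c^w$ in $[0,1]$ is allowed.

Let $Q^w(t,s)$ be weights that are predictable in $s$, and let $q^w(t,s)$ be deterministic and measurable in $s$. For each $t$, define the predictable families $H_c(t)$ and $h_c(t)$ by their entries
\[
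H_{ic}^w\coloneqq Q^w\,(Z_i-\bar Z_c^w)\,Y_{ic}^w\qquad\text{and}\qquad h_{ic}^w\coloneqq q^w\,(Z_i-\mu_c^w)\,Y_{ic}^w .
\]
The statistic $\mathbf U$, its approximation $\mathbf u$ and the covariance function $\mathbf V$ of \cite{D} have the entries
\[
U_c(t)\coloneqq\frac{N[H_c(t)]}{\sqrt n},\qquad u_c(t)\coloneqq\frac{M[h_c(t)]}{\sqrt n},\qquad V_{bc}(t)\coloneqq\E\,A_1[h_b(t)h_c(t)].
\]
The covariance estimator $\hat{\mathbf V}$ of \cite[Theorem~2]{D} uses the Nelson--Aalen estimator on the risk set common to two components:
\begin{equation}\label{eq:Vhat}
\hat V_{bc}(t)\coloneqq\frac1n\sum_w\int_{(0,t]}\Big(\sum_iH_{ib}^wH_{ic}^w\Big)\,\frac{\sum_iY_{ib}^wY_{ic}^w\,dN_i^w}{\sum_iY_{ib}^wY_{ic}^w}.
\end{equation}

We use two assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} There is a constant $K$ with $|Q^w|,|q^w|\le K$, and $Q^w(t,s)\to q^w(t,s)$ in probability as $n\to\infty$ whenever $0<s<t$.
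\item\label{B2} The functions $q^w(t,s)$ and $\mu_c^w(t,s)$ do not depend on $t$.
\end{enumerate}
Assumption \ref{B1} is a pointwise version of (A1) and (A3) in \cite{D}, and \ref{B2} is the hypothesis of their Lemma~2, on which their Theorem~2 rests. Their assumption (A2) on uniform convergence of $\bar Z_c^w$ is not needed. If $Z_i$ is independent of $(R_i,\tilde C_i)$, as in \cite{D}, then it is independent of $Y_{ic}^w$. In that case $\mu_c^w\equiv\Prob[Z_1=1]$, and \ref{B2} restricts only the weights.

The main theorem now takes the following form. Under \ref{B1}, $\mathbf U(t)-\mathbf u(t)\to0$ in mean square for every $t$ (Theorem~\ref{thm:approx}). If \ref{B2} holds as well, then $\mathbf u$ is an $(\mathcal F(t))$-martingale (Lemma~\ref{lem:mart}), and
\[
\mathbf u\overset{\mathcal D}{\to}\boldsymbol\Gamma\ \text{ in }D([0,\tau],\mathbb R^d),\qquad \hat{\mathbf V}(t)\overset{\Prob}{\to}\mathbf V(t)\ \text{ for every }t,
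\]
where $\boldsymbol\Gamma$ is a continuous centred Gaussian martingale with covariance function $\mathbf V$ (Theorem~\ref{thm:main}).

\section{Group sequential designs}\label{sec:design}
Fix analysis dates $0=t_0<t_1<\dots<t_m\le\tau$, and write $\Delta_rf\coloneqq f(t_r)-f(t_{r-1})$. The test statistic for stage $r$ is
\[
S_r\coloneqq(\Delta_r\mathbf U)^T(\Delta_r\hat{\mathbf V})^+(\Delta_r\mathbf U),
\]
where $^+$ is the Moore--Penrose inverse. Suppose that \ref{B1} and \ref{B2} hold and that every $\Delta_r\mathbf V$ is invertible. Then $S_1,\dots,S_m$ are asymptotically independent and $\chi^2_d$-distributed (Corollary~\ref{cor:test}), so the stagewise $p$-values are asymptotically independent and uniform. Under the contiguous proportional-hazards alternatives that \cite{D} uses for planning, the limits are non-central (Corollary~\ref{cor:alt}).

\section{Discussion}
The proof is short because it controls the at-risk proportions only in the mean square norm of \eqref{eq:iso}, in which their error is a binomial variance. Once this is done, the remaining limit problem concerns a sum of i.i.d.\ terms. The tests at fixed dates do not even require the tightness step.

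The argument gives slightly more than the original theorem. It bounds the error for every $n$: with unit weights, the mean square distance between $U_c(t)$ and $u_c(t)$ is at most $L/(4n)$. It also allows integrable intensities, whereas the proof in \cite{D} uses bounded ones. This includes the Weibull intensities with shape below one in the third simulation scenario of \cite{D}.

The scope is otherwise that of \cite{D}. The functional limit concerns $\mathbf u$, and the statements about $\mathbf U$ concern finitely many fixed dates. We make no claim that $\mathbf U-\mathbf u$ is small uniformly in calendar time.

\section*{Appendix}

\subsection*{A.1 Proofs of main results}
The model of Section~\ref{sec:framework} is in force throughout this part. We begin with the inequality on which the rest depends.

\begin{thm}\label{thm:approx}
Under \ref{B1}, for every component $c$ and every date $t$,
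\begin{equation}\label{eq:key}
\E\big(U_c(t)-u_c(t)\big)^2=\frac1n\,\E\,A\big[(H_c(t)-h_c(t))^2\big]\le e_n(t),
\end{equation}
where
\[
e_n(t)\coloneqq\frac14\sum_w\int_0^t\Big(\E\big(Q^w(t,s)-q^w(t,s)\big)^2+\frac{K^2}{n}\Big)\lambda^w(s)\,ds\ \longrightarrow\ 0\qquad(n\to\infty).
\]
\end{thm}

\begin{proof}
Drop $c,w,t,s$ from the notation and put $Y=\sum_iY_i$. By the definition of $\bar Z$,
\begin{equation}\label{eq:centre}
\sum_iY_i(Z_i-\bar Z)=0 .
\end{equation}
All patients at risk have the same intensity: $Y_i\,A_i(ds)=Y_i\,\lambda(s)\,ds$. Thus \eqref{eq:centre} gives $A[H]=0$. Therefore $U-u=M[H-h]/\sqrt n$, and the equality in \eqref{eq:key} follows from \eqref{eq:iso}.

Now square
\[
H_i-h_i=Y_i\big\{(Q-q)(Z_i-\bar Z)-q(\bar Z-\mu)\big\}
\]
and sum over $i$. The cross term vanishes by \eqref{eq:centre}, which leaves
\begin{equation}\label{eq:squares}
\sum_i(H_i-h_i)^2=(Q-q)^2\,Y\bar Z(1-\bar Z)+q^2\,Y(\bar Z-\mu)^2 .
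\end{equation}
In the first term, $Y\bar Z(1-\bar Z)\le n/4$. For the second, recall that the pairs $(Y_i,Z_i)$ are i.i.d. Given $Y_1,\dots,Y_n$, the count $Y\bar Z$ is therefore binomial with parameters $Y$ and $\mu$, and
\[
\E\big[Y(\bar Z-\mu)^2\big]=\mu(1-\mu)\,\Prob[Y>0]\le\tfrac14 .
\]
Taking expectations in \eqref{eq:squares}, integrating against $\lambda^w(s)\,ds/n$ and summing over $w$ proves the inequality. Finally, $e_n(t)\to0$ by \ref{B1} and dominated convergence.
\end{proof}

The passage to calendar time can be made one patient at a time.

\begin{lemma}\label{lem:mart}
Under \ref{B1} and \ref{B2}, $\sqrt n\,\mathbf u$ is a sum of $n$ i.i.d.\ centred c\`adl\`ag $(\mathcal F(t))$-martingales whose law does not depend on $n$. Moreover $\E[\mathbf u(t)\mathbf u(t')^T]=\mathbf V(t\wedge t')$, and $\mathbf V$ is continuous.
\end{lemma}

\begin{proof}
By \ref{B2}, the date enters $h$ only through an indicator:
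\begin{equation}\label{eq:window}
h_{ic}^w(t,s)=h_{ic}^w(\tau,s)\,\ind_{\{R_i+s\le t\}}.
\end{equation}
Hence the summand $M_i[h_c(t)]$ is c\`adl\`ag in $t$ and $\mathcal F_i(t)$-measurable. It is a fixed function of the data of patient $i$, and it vanishes at $t=0$.

Let $t<t'$ and $B\in\mathcal F_i(t)$. The process $s\mapsto\ind_B\ind_{\{s>(t-R_i)_+\}}$ is left-continuous. It is $\mathcal G$-adapted, because on $\{s>(t-R_i)_+\}$ the path stopped at $(t-R_i)_+$ is known at trial time $s$. So it is predictable. By \eqref{eq:window}, the entries of $\ind_B(h_c(t')-h_c(t))$ for patient $i$ are then predictable too, and \eqref{eq:iso} gives
\[
\E\big[\ind_B\big(M_i[h_c(t')]-M_i[h_c(t)]\big)\big]=\E\,M_i\big[\ind_B(h_c(t')-h_c(t))\big]=0 .
\]
Thus each summand is an $(\mathcal F_i(t))$-martingale. As the patients are independent, it is also an $(\mathcal F(t))$-martingale.

The covariance formula is \eqref{eq:iso} when $t=t'$, and it extends to $t\neq t'$ because martingale increments are orthogonal. Continuity of $\mathbf V$ follows from \eqref{eq:window} by dominated convergence, since $A_1^w$ has no atoms.
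\end{proof}

For the functional limit we use the standard modulus criterion. Suppose that c\`adl\`ag $\mathbb R^d$-valued processes on $[0,\tau]$ start at $0$, that their finite-dimensional distributions converge, and that each coordinate $x_n$ satisfies
\[
\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \Prob\Big[\sup_{|t-t'|\le\rho}|x_n(t)-x_n(t')|\ge\varepsilon\Big]=0\qquad\text{for all }\varepsilon>0 .
\]
Then they converge in distribution in $D([0,\tau],\mathbb R^d)$, and the limit is continuous (\cite[Theorems~15.1 and~15.5]{Bill}, \cite[Proposition~VI.3.26]{JS}).

\begin{thm}\label{thm:main}
Under \ref{B1} and \ref{B2}, the process $\mathbf u$ converges in distribution in $D([0,\tau],\mathbb R^d)$ to a continuous centred Gaussian martingale $\boldsymbol\Gamma$ with independent increments and $\operatorname{Cov}\boldsymbol\Gamma(t)=\mathbf V(t)$. For every $t$, $\hat{\mathbf V}(t)\to\mathbf V(t)$ in mean, and hence in probability.
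\end{thm}

\begin{proof}
\emph{Finite-dimensional distributions.} By Lemma~\ref{lem:mart} and the central limit theorem for i.i.d.\ vectors, these converge to centred Gaussian laws with covariances $\mathbf V(t\wedge t')$. The increments of the limit are uncorrelated, and hence independent.

\emph{Tightness.} Fix $c$, $\varepsilon>0$ and an interval $I=[\alpha,\beta]$, and put $v_I=V_{cc}(\beta)-V_{cc}(\alpha)$. Doob's maximal inequality for the submartingale $(|u_c(t)-u_c(\alpha)|-\varepsilon)_+$, $t\in I$, gives
\[
\Prob\Big[\sup_{t\in I}|u_c(t)-u_c(\alpha)|\ge2\varepsilon\Big]\le\varepsilon^{-1}\,\E\big(|u_c(\beta)-u_c(\alpha)|-\varepsilon\big)_+ .
\]
The increment on the right converges in distribution to $\zeta\sim\mathcal N(0,v_I)$. It is uniformly integrable, since its second moment is $v_I$ for all $n$. So the right-hand side tends to
\[
\varepsilon^{-1}\,\E(|\zeta|-\varepsilon)_+\le\varepsilon^{-4}\,\E\zeta^4=3\varepsilon^{-4}v_I^2 .
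\]
Divide $[0,\tau]$ into intervals $I$ of equal length $\rho$. Two dates at most $\rho$ apart lie in the same or in adjacent intervals, and $\sum_Iv_I=V_{cc}(\tau)$. Therefore
\[
\limsup_{n\to\infty}\Prob\Big[\sup_{|t-t'|\le\rho}|u_c(t)-u_c(t')|\ge6\varepsilon\Big]\le3\varepsilon^{-4}\,V_{cc}(\tau)\max_Iv_I .
\]
The bound tends to $0$ with $\rho$ because $V_{cc}$ is continuous. The modulus criterion now applies.

\emph{Covariance estimation.} Fix $b,c,t$, and consider the predictable family
\[
G_i^w\coloneqq Y_{ib}^wY_{ic}^w\cdot\frac{\sum_{i'}H_{i'b}^wH_{i'c}^w}{\sum_{i'}Y_{i'b}^wY_{i'c}^w}.
\]
It satisfies $|G|\le K^2$ and $A[G]=A[H_bH_c]$, and \eqref{eq:Vhat} reads $\hat V_{bc}=N[G]/n$. Hence
\[
\hat V_{bc}-V_{bc}=\frac{M[G]}n+\frac{A[H_bH_c-h_bh_c]}n+\Big(\frac{A[h_bh_c]}n-V_{bc}\Big).
\]
The first term has second moment at most $K^4L/n$ by \eqref{eq:iso}. The third is a centred average of i.i.d.\ variables, with variance at most $K^4L^2/n$. For the second term, use
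\[
|H_bH_c-h_bh_c|\le K|H_b-h_b|+K|H_c-h_c| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:key}, its mean absolute value is at most $2K\sqrt{L\,e_n(t)}$. All three terms thus tend to $0$ in mean.
\end{proof}

\begin{cor}\label{cor:test}
Under \ref{B1} and \ref{B2}, and for fixed dates $0=t_0<t_1<\dots<t_m\le\tau$,
\[
(\mathbf U(t_1),\dots,\mathbf U(t_m))\overset{\mathcal D}{\to}(\boldsymbol\Gamma(t_1),\dots,\boldsymbol\Gamma(t_m)).
\]
In particular, the increments $\Delta_r\mathbf U$ converge jointly to independent $\mathcal N(0,\Delta_r\mathbf V)$ vectors. If every $\Delta_r\mathbf V$ is invertible, then $S_1,\dots,S_m$ converge jointly to independent $\chi_d^2$ variables.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:approx} and~\ref{thm:main} with Slutsky's theorem and the continuous mapping theorem. The Moore--Penrose inverse is continuous at an invertible matrix, since near such a matrix it is the ordinary inverse.
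\end{proof}

This completes the proof of the main theorem.

\subsection*{A.2 Contiguous alternatives}
The power formula of \cite{D} follows from the results above by a change of measure. Let $\Prob_n$ be the law of the data up to trial time $\tau$ when each intensity $\lambda^w$ is multiplied by $1-\delta^w/\sqrt n$ in the group $Z=1$. The constants $\delta^w$ are fixed, $n$ is large enough for these factors to be positive, and the law of $(R_i,Z_i,\tilde C_i)$ is unchanged. The symbols $\Prob$, $\E$, $A$, $M$, $\mu$ and $\mathbf V$ keep their meaning under the null hypothesis. Define the drift $\boldsymbol\theta$ by
\[
\theta_c(t)\coloneqq-\sum_w\delta^w\int_0^tq^w(s)\,\big(1-\mu_c^w(s)\big)\,\E\big[Z_1Y_{1c}^w(t,s)\big]\,\lambda^w(s)\,ds .
\]

\begin{cor}\label{cor:alt}
Assume \ref{B2}, and assume \ref{B1} under either $\Prob$ or $\Prob_n$. Then, under $\Prob_n$, the increments $\Delta_r\mathbf U$ converge jointly to independent $\mathcal N(\Delta_r\boldsymbol\theta,\Delta_r\mathbf V)$ vectors, and $\hat{\mathbf V}(t)\to\mathbf V(t)$ in probability. If every $\Delta_r\mathbf V$ is invertible, the $S_r$ converge jointly to independent non-central $\chi^2_d$ variables with parameters $(\Delta_r\boldsymbol\theta)^T(\Delta_r\mathbf V)^{-1}\Delta_r\boldsymbol\theta$.
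\end{cor}

\begin{proof}
Put $g_i^w=\delta^wZ_i$ and $\sigma^2=\E\,A_1[g^2]$. The likelihood ratio formula for counting processes \cite[Section~II.7]{ABGK} gives
\[
\ell_n\coloneqq\log\frac{d\Prob_n}{d\Prob}=N\Big[\log\Big(1-\frac g{\sqrt n}\Big)\Big]+\frac{A[g]}{\sqrt n}=-\frac{M[g]}{\sqrt n}-\frac{N[g^2]}{2n}+O\big(n^{-3/2}N[1]\big).
\]
Under $\Prob$ we have $\E\,N[1]\le nL$, and $N[g^2]/n\to\sigma^2$ by the law of large numbers. By \eqref{eq:iso} and the central limit theorem, $\ell_n\overset{\mathcal D}{\to}\mathcal N(-\sigma^2/2,\sigma^2)$. A limit of this form implies mutual contiguity \cite[Example~6.5]{vdV}. So convergence in probability means the same under both laws. In particular, \ref{B1} holds under $\Prob$, and $\hat{\mathbf V}(t)$ is consistent under $\Prob_n$.

By Theorem~\ref{thm:approx} and the central limit theorem, $(\mathbf U(t_1),\dots,\mathbf U(t_m),\ell_n)$ is asymptotically normal under $\Prob$. By \eqref{eq:iso}, the limiting covariance of $U_c(t)$ and $\ell_n$ is $-\E\,A_1[h_c(t)g]=\theta_c(t)$. Le Cam's third lemma \cite[Example~6.7]{vdV} states that the statistics are then asymptotically normal under $\Prob_n$, with the same covariance matrix and with the mean shifted by their limiting covariance with $\ell_n$. The claim about the $S_r$ follows as in Corollary~\ref{cor:test}.
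\end{proof}

\subsection*{A.3 Variants of the definitions}
Some definitions occur in \cite{D} in more than one form. We record how each form is covered.

\emph{Bounded weights.} We read (A3) of \cite{D} as a bound that is uniform in $n$, which is how it is used there. Suppose only that $q^w$ is bounded and that $\sup_s|Q^w(t,s)|$ is bounded in probability for each $t$. Truncating $Q^w$ at a high level then changes the statistics at finitely many dates with arbitrarily small probability. All conclusions in probability and in distribution therefore persist.

\emph{Repeated transitions.} In \cite{D}, the counting process for $j\to k$ is written in terms of the first visit to $k$, but it is compensated as if every jump were counted. The two agree unless $k$ can be visited again. In that case their compensator requires all jumps to be counted, as we do. The first-entry statistics $U^E$ are the same under both conventions.

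\emph{General stopping times.} Corollary~1 of \cite{D} allows patients to leave the risk set at arbitrary stopping times, and assumes that $\bar Z\to\mu$ in probability. The equality in \eqref{eq:key} and the identity \eqref{eq:squares} remain valid. The last term of \eqref{eq:squares} is at most $nK^2(\bar Z-\mu)^2$, so dominated convergence again gives $U_c(t)-u_c(t)\to0$ in mean square.

\emph{Covariance estimators.} Theorem~2 of \cite{D} has $X_i(s)$ in place of $X_i(s-)$ in the first sum over $i$ in \eqref{eq:Vhat}. Read literally, this omits the patient who jumps, which changes the estimator by at most $K^2L/n$ in mean. The estimator in Section~4 of \cite{D} is our $\hat V_{aa}$ for an auxiliary component $a$ with $W_a=W_b\cap W_c$ and $D_a=D_b\cup D_c$. Under the independence assumptions of \cite{D}, every $\mu$ equals $\Prob[Z_1=1]$. Then $V_{aa}=V_{bc}$, and Theorem~\ref{thm:main} shows that this estimator is consistent as well.

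\end{document}
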